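\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{Federated Q-Learning: A Short Proof of Linear Regret Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit FedQ-Hoeffding and FedQ-Bernstein, the federated $Q$-learning algorithms for which Zheng, Gao, Xue and Yang proved linear regret speedup with logarithmic communication. In these algorithms the weight of a sample depends on samples collected after it, and existing analyses approximate the resulting sums by martingales one round at a time. We show that this approximation is unnecessary. The weights always increase with the visit index and never exceed the current step size. Summation by parts then controls the noise, and a telescoping sum controls the propagation of errors. This gives short, self-contained proofs of both regret theorems, for the same algorithms and with slightly smaller bounds.
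\end{abstract}

\section{Introduction}

In federated learning \citep{mcmahan2017}, many clients train one model while keeping their data local. Its counterpart in reinforcement learning (RL) has $M$ agents explore copies of a Markov decision process (MDP) and report occasional summaries to a server. Ideally their total regret is that of a single learner who sees all the data, although they rarely communicate.

\citet{zheng2024} achieved this with model-free algorithms, building on the optimistic $Q$-learning of \citet{jin2018} and the delayed updates of \citet{bai2019}. With $S$ states, $A$ actions, horizon $H$ and $T$ steps per agent, their main theorem bounds the regret of FedQ-Hoeffding by $\tilde O(\sqrt{H^4SAMT})$ plus a burn-in term. A variance-aware version, FedQ-Bernstein, saves a factor $\sqrt H$.

The difficulty in their proof comes from aggregation. The server gives equal weight to the samples of a round, and the length of the round depends on those samples, so the accumulated noise is not a martingale. \citet{zheng2024} compare it with a martingale and bound the difference separately in each round. This requires detailed estimates of the ratios between the actual weights and the single-agent weights. Later analyses of federated $Q$-learning keep this method \citep{zheng2025,zhang2025a,zhang2025b}.\footnote{Appendix~\ref{app:related} discusses related work and the origin of each borrowed idea.} This suggests a question:
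\begin{center}
\textit{Can the regret of federated $Q$-learning be bounded without approximating its random weights?}
\end{center}
We show that it can. Our contributions are the following.
\begin{itemize}
\item \textbf{Concentration from Monotonicity.} An average with nondecreasing weights is a mixture of plain averages of the most recent samples. Hoeffding's inequality for unweighted sums therefore controls all such averages at once, however the weights depend on the data.
\item \textbf{Error Propagation by Telescoping.} We multiply the running average after $t$ visits by $t+H$ and obtain an inequality that telescopes over rounds. It leads to one deterministic lemma, which gives the Hoeffding regret, the accuracy of the variance estimator and the Bernstein regret.
\item \textbf{Performance Guarantees.} We recover both regret theorems of \citet{zheng2024}, including their burn-in terms. One burn-in term disappears, and the leading Bernstein term shrinks by the square root of a logarithm. The only results quoted without proof are the inequalities of Hoeffding, Bernstein and Ville. Table~\ref{tab} compares the two analyses.
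\end{itemize}

\begin{table}[t]
\caption{Comparison of Proofs}\label{tab}
\centering\small
\begin{tabular}{p{0.2\linewidth}p{0.41\linewidth}p{0.29\linewidth}}
\toprule
Quantity & \citet{zheng2024} & This work\\
\midrule
Weighted noise & Martingale approximation, with a conditional bound for each round & Summation by parts (Lemma~\ref{lem:abel})\\
Propagated error & Exchange of sums and estimates of weight ratios & A telescoping sum (Lemma~\ref{lem:tele})\\
Variance estimator & A second recursion, with arbitrary weights on the episodes & Lemma~\ref{lem:prop}, reused for clipped errors\\
Total variance & Comparison with $V^{\pi^k}$ through a preliminary regret bound & A direct bound for $V^\star$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Problem Formulation}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Both $f\lesssim g$ and $f\le O(g)$ mean that $f\le Cg$ for an absolute constant $C$.

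\subsection{Preliminaries}

\textbf{Tabular Episodic MDP.} The MDP has $S$ states, $A$ actions and $H$ steps per episode. A \emph{triple} $z=(x,a,h)$ consists of a state, an action and a step. A visit to $z$ yields a deterministic reward $r(z)\in[0,1]$ and a next state drawn from $\Pb_z$. We write $\Pb_zf$ for the mean of $f$ under $\Pb_z$. An adversary who sees the past chooses the initial states.

\textbf{Value Functions.} Let $V_h^\pi(x)$ be the expected reward of a policy $\pi$ over steps $h,\dots,H$ when $x_h=x$. All value functions, including estimated ones, vanish at step $H+1$. The optimal values lie in $[0,H]$ and satisfy
\[
Q^\star(z)=r(z)+\Pb_zV^\star_{h+1},\qquad V_h^\star(x)=\max_aQ^\star(x,a,h).
\]

\subsection{The Federated RL Framework}

The $M$ agents run synchronously on independent copies of the MDP. In round $k$, each plays $J_k$ episodes of a common policy $\pi^k$. After $K$ rounds each agent has taken $T=H\sum_{k\le K}J_k$ steps, and $J=MT/H$ episodes have been played in all. We number them $j=1,\dots,J$, first by round, then by time within the round, then by agent. Episode $j$ belongs to round $k(j)$ and visits the triples $z_h^j=(x_h^j,a_h^j,h)$. The regret is
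\[
\Reg(T)=\sum_{j=1}^J\bigl(V_1^\star-V_1^{\pi^{k(j)}}\bigr)(x_1^j).
\]
Let $N^k(z)$ and $n^k(z)$ count the visits of all agents to $z$ before and during round $k$, and put $N_z=N^{K+1}(z)$. Thus $\sum_zN_z=MT$. The $i$-th visit to $z$ occurs in episode $j_i=j_i(z)$.

\section{Algorithm Review}

\subsection{The FedQ-Hoeffding Algorithm}\label{sec:alg}

We restate Algorithms 1 and 2 of \citet{zheng2024}. The inputs are positive integers $T_0,K_0$ and bonus parameters $c,\iota$. Put
\begin{equation}\label{eq:par}
\alpha_t=\frac{H+1}{H+t},\qquad
\theta_t^i=\alpha_i\prod_{s=i+1}^t(1-\alpha_s),\qquad
b_t=c\sqrt{\frac{H^3\iota}{t}},\qquad
\beta_t=2\sum_{i=1}^t\theta_t^ib_i .
\end{equation}

\textbf{Exploration.} Initially $Q^1\equiv H$. Round $k$ takes place if $k\le K_0$ and the agents have together taken fewer than $T_0$ steps, in which case $N^k(z)<T_0/H$ for all $z$. The server broadcasts a deterministic policy $\pi^k$ that is greedy for $Q^k$, the counts of the triples that $\pi^k$ uses, and the values $V_h^k(x)=\min\{H,\max_aQ^k(x,a,h)\}$.

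\textbf{Termination of a Round.} Let $L=MH(H+1)$. The \emph{threshold} of $z$ is $\max\{1,\lfloor N^k(z)/L\rfloor\}$. The round ends after the first episode in which some agent's number of visits to some triple, counted within the round, reaches its threshold. Hence
\begin{equation}\label{eq:trigger}
n^k(z)\le\max\{M,\;N^k(z)/H^2\}.
\end{equation}

\textbf{Aggregation.} Triples not visited in the round keep their estimates. For a visited triple $z=(x,a,h)$, let $t=N^k(z)$, $n=n^k(z)$ and $\rho=\prod_{s=t+1}^{t+n}(1-\alpha_s)$. Let $v_i=V_{h+1}^{k(j_i)}(x_{h+1}^{j_i})$ be the next-state value observed at the $i$-th visit. The server sets
\begin{equation}\label{eq:update}
Q^{k+1}(z)=\rho\,Q^k(z)+\sum_{i=t+1}^{t+n}\tth_{t+n}^i\bigl(r(z)+v_i\bigr)+\frac{\beta_{t+n}-\rho\beta_t}{2},
\end{equation}
where $\beta_0=0$ and the new visits are weighted as follows.
\begin{itemize}
\item \textbf{Case 1:} $t<2L$. Then $\tth_{t+n}^i=\theta_{t+n}^i$. The threshold is $1$, so every new visit occurs in an agent's last episode of the round. Our order of the visits is thus the order by agent used in the original algorithm.
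\item \textbf{Case 2:} $t\ge2L$. Then $\tth_{t+n}^i=(1-\rho)/n$.
\end{itemize}
For each triple used by $\pi^k$, an agent reports only the reward, its count and its mean of the $v_i$. A round therefore costs $O(MHS)$ scalars.

\subsection{Intuition behind the Analysis}\label{sec:intuition}

The update multiplies the weight of every old visit by $\rho$, so we set $\tth_{t+n}^i=\rho\,\tth_t^i$ for $i\le t$. For $t=N^k(z)$ and a sequence $(y_i)$, define
\[
\avg{y}_{z,t}=\sum_{i=1}^t\tth_t^i\,y_i ,
\]
which is $0$ when $t=0$. If $(y^j)$ is indexed by episodes, the same symbol is used with $y_i=y^{j_i(z)}$.

The single-agent weights $\theta_t^1,\dots,\theta_t^t$ increase up to $\alpha_t$. The federated weights arise from them by averaging over some blocks of consecutive indices. The blocks are random, but no choice of blocks can destroy monotonicity or raise the maximum. These two properties replace the comparison of $\tth_t^i$ with $\theta_t^i$.

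\section{Performance Guarantees}

Fix $p\in(0,1)$, and assume throughout that
\begin{equation}\label{eq:iota}
\iota\ge\log\frac{2SA(T_0+HM)}{p}.
\end{equation}
The value of $\iota$ in \citet{zheng2024} satisfies this condition. We denote the burn-in cost by
\[
\Gamma=MH^2SA+H^4SA(M-1).
\]

\begin{theorem}[Regret of FedQ-Hoeffding]\label{thm:H}
Let $c\ge\sqrt2$. With probability at least $1-p$, simultaneously for every number $K$ of completed rounds,
\[
\Reg(T)\le257c\sqrt{H^4\iota SAMT}+16\,\Gamma .
\]
\end{theorem}

This implies Theorem 4.1 of \citet{zheng2024}, whose bound has the same terms and also the term $HSA(M-1)\sqrt{H^3\iota}$.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:H}]
The error $Q^k(z)-Q^\star(z)$ is the sum of a weighted average of next-step errors, a weighted average of noise, and a bonus. \textbf{Step 1} bounds the noise by $H\sqrt{\iota\alpha_t}$ through summation by parts. The bonus is at least this large, so all errors are nonnegative. \textbf{Step 2} adds the errors over all visits. Telescoping $(t+H)\avg{\cdot}_{z,t}$ shows that, after a burn-in, the errors at step $h+1$ reach step $h$ with total factor at most $(1+1/H)^2$. The regret is then of the order of the total bonus plus $\Gamma$. Appendices~\ref{app:aux} and~\ref{app:H} give the full proof.
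\end{proof}

For completeness we include Theorem 4.2 of \citet{zheng2024}. Its proof in Appendix~\ref{app:comm} is their counting argument.

\begin{theorem}[Communication Cost]\label{thm:comm}
With $L=MH(H+1)$, the number of rounds satisfies
\[
K\le HSA\left(L+\frac{\bigl(\log(T/(HL))\bigr)_+}{\log(1+1/(2L))}\right).
\]
\end{theorem}

\section{Extension to the Bernstein-type Algorithm}

Let $W_t(z)=\frac1t\sum_{i\le t}v_i^2-\bigl(\frac1t\sum_{i\le t}v_i\bigr)^2$ be the empirical variance of the values observed at $z$. Put
\[
\Lambda=\sqrt{H^7SA}+\sqrt{MH^6SA},\qquad
B_t(w)=\sqrt{\frac{H\iota(w+H)}{t}}+\frac{\iota\Lambda}{t}.
\]
FedQ-Bernstein is the algorithm of Section~\ref{sec:alg} with $\beta_t$ in \eqref{eq:update} replaced by
\begin{equation}\label{eq:bern}
\beta_t=c'\min\Bigl\{B_t(W_t(z)),\ \sqrt{H^3\iota/t}\Bigr\}.
\end{equation}
The agents now also report their means of the $v_i^2$. Theorem~\ref{thm:comm} does not depend on the bonus and still applies.

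\begin{theorem}[Regret of FedQ-Bernstein]\label{thm:B}
There is an absolute constant $c'>0$ such that, with probability at least $1-p$, simultaneously for every number $K$ of completed rounds,
\[
\Reg(T)\le O\Bigl(\sqrt{H^3\iota SAMT}+\iota^2\sqrt{H^9S^3A^3}+\iota^2\sqrt{MH^8S^3A^3}+\Gamma\Bigr).
\]
\end{theorem}

Since $\iota>1$, this implies Theorem 5.1 of \citet{zheng2024}, where the leading term is $\sqrt{H^3\iota^2SAMT}$. The proof is in Appendix~\ref{app:B}.

\section{Conclusion}

The regret bounds of FedQ-Hoeffding and FedQ-Bernstein follow from concentration of unweighted sums and one deterministic propagation lemma. The concentration step holds for any rule that ends the rounds. The threshold rule matters for the propagation step, where it limits how long an old estimate stays in use.

\begin{thebibliography}{99}

\bibitem[Bai et~al.(2019)]{bai2019}
Y.~Bai, T.~Xie, N.~Jiang and Y.-X. Wang. Provably efficient Q-learning with low switching cost. \emph{NeurIPS}, 2019. arXiv:1905.12849.

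\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Jin et~al.(2018)]{jin2018}
C.~Jin, Z.~Allen-Zhu, S.~Bubeck and M.~I. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018. arXiv:1807.03765.

\bibitem[Labbi et~al.(2024)]{labbi2024}
S.~Labbi, D.~Tiapkin, L.~Mancini, P.~Mangold and E.~Moulines. Federated UCBVI: Communication-efficient federated regret minimization with heterogeneous agents. arXiv:2410.22908, 2024.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls2020}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[McMahan et~al.(2017)]{mcmahan2017}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.

\bibitem[Simchowitz and Jamieson(2019)]{sj2019}
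M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019.

\bibitem[Xu et~al.(2021)]{xu2021}
H.~Xu, T.~Ma and S.~S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. \emph{COLT}, 2021.

\bibitem[Yang et~al.(2021)]{yang2021}
K.~Yang, L.~F. Yang and S.~S. Du. Q-learning with logarithmic regret. \emph{AISTATS}, 2021.

\bibitem[Zhang et~al.(2020)]{zhang2020}
Z.~Zhang, Y.~Zhou and X.~Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.

\bibitem[Zhang et~al.(2025a)]{zhang2025a}
H.~Zhang, Z.~Zheng and L.~Xue. Gap-dependent bounds for federated Q-learning. \emph{ICML}, 2025. arXiv:2502.02859.

\bibitem[Zhang et~al.(2025b)]{zhang2025b}
H.~Zhang, Z.~Zheng and L.~Xue. Regret-optimal Q-learning with low cost for single-agent and federated reinforcement learning. \emph{NeurIPS}, 2025. arXiv:2506.04626.

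\bibitem[Zhang et~al.(2026)]{zhang2026}
H.~Zhang, L.~Xue and Z.~Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.

\bibitem[Zheng et~al.(2024)]{zheng2024}
Z.~Zheng, F.~Gao, L.~Xue and J.~Yang. Federated Q-learning: Linear regret speedup with low communication cost. \emph{ICLR}, 2024. arXiv:2312.15023.

\bibitem[Zheng et~al.(2025)]{zheng2025}
Z.~Zheng, H.~Zhang and L.~Xue. Federated Q-learning with reference-advantage decomposition: Almost optimal regret and logarithmic communication cost. \emph{ICLR}, 2025. arXiv:2405.18795.

\bibitem[Zhou et~al.(2023)]{zhou2023}
R.~Zhou, Z.~Zhang and S.~S. Du. Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. \emph{ICML}, 2023. arXiv:2301.13446.

\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

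\textbf{Single-agent $Q$-learning.} The step size $\alpha_t$, the error decomposition, the induction for optimism and the recursion over $h$ come from \citet{jin2018}. So does Lemma~\ref{lem:weights}(b). Our Lemma~\ref{lem:tele} is a batched substitute for their identity $\sum_{t\ge i}\theta_t^i=1+1/H$. \citet{bai2019} showed that the recursion survives delays of relative length $O(1/H^2)$.

\textbf{Federated RL.} The algorithms, the weights $\tth_t^i$ and the separate treatment of the first $O(MH^2)$ visits are due to \citet{zheng2024}. \citet{zhang2025a} give gap-dependent bounds for FedQ-Hoeffding. Other algorithms attain nearly optimal regret, both model-free \citep{zheng2025,zhang2025b} and model-based \citep{labbi2024}. The model-free papers handle random weights by round-wise or stage-wise approximation. Summation by parts against monotone weights goes back to Abel, but we have not seen it used for this problem.

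\textbf{Gaps, clipping and variances.} Writing the regret as a sum of gaps and clipping small errors are standard in gap-dependent analysis \citep{sj2019,yang2021,xu2021}. Errors above a threshold are also bounded by \citet{zhang2020} and \citet{zhang2025a}. The closest precedent for Steps 1 and 2 of Appendix~\ref{app:B} is \citet{zhang2026}, who split the errors at a threshold to control the empirical variance in a single-agent algorithm. Here the clipped bound is a special case of the lemma that bounds the regret. The total variance of $V^\star$ along the played trajectories was bounded by \citet{zhou2023}, and \eqref{eq:totvar} is an elementary bound of that kind.

\section{Auxiliary Lemmas}\label{app:aux}

The first four lemmas hold on every sample path of either algorithm.

\begin{lemma}\label{lem:weights}
Let $t=N^k(z)\ge1$, where $k\le K+1$.
\begin{itemize}
\item[(a)] $0\le\tth_t^1\le\dots\le\tth_t^t\le\alpha_t\le2H/t$ and $\sum_{i=1}^t\tth_t^i=1$.
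\item[(b)] $b_t\le\sum_{i=1}^t\theta_t^ib_i\le2b_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Telescoping gives $\sum_{i=s+1}^t\theta_t^i=1-\prod_{i=s+1}^t(1-\alpha_i)$, which equals $1$ for $s=0$ because $\alpha_1=1$. Also $\theta_t^{i+1}/\theta_t^i=1+H/i$ and $\theta_t^t=\alpha_t$. So (a) holds for $\theta_t$. By the same identity, a Case 2 update replaces the $\theta$-weights of its visits by their mean. Later updates multiply the old entries of $\theta$ and $\tth$ by the same factor. Hence $\tth_t$ is obtained from $\theta_t$ by averaging over disjoint intervals, and this preserves (a).

In (b), the lower bound holds because $b_i\ge b_t$. Since $\theta_t^i$ increases and $b_i$ decreases in $i$, the weighted mean is at most the plain mean $\frac1t\sum_{i\le t}b_i\le2b_t$.
\end{proof}

\begin{lemma}[Monotone weights]\label{lem:abel}
Let $0\le w_1\le\dots\le w_t$ have sum $1$, and let $\kappa,\kappa'\ge0$. If real numbers $X_i$ satisfy $|\sum_{i=s}^tX_i|\le\kappa\sqrt{t-s+1}+\kappa'$ for all $s\in[t]$, then
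\[
\Bigl|\sum_{i=1}^tw_iX_i\Bigr|\le\kappa\sqrt{w_t}+\kappa'w_t .
\]
\end{lemma}

\begin{proof}
Let $d_s=w_s-w_{s-1}\ge0$, with $w_0=0$. Then
\[
\sum_iw_iX_i=\sum_sd_s\sum_{i=s}^tX_i,\qquad\sum_sd_s=w_t,\qquad\sum_sd_s(t-s+1)=1 .
\]
By the Cauchy--Schwarz inequality, $\sum_sd_s\sqrt{t-s+1}\le\sqrt{w_t}$.
\end{proof}

\begin{lemma}[Telescoping]\label{lem:tele}
Fix $z$ and a nonnegative sequence $(y_i)$. Writing $t=N^k(z)$ and $n=n^k(z)$ in the $k$-th term, we have
\[
\sum_{k\le K:\;n\ge1}\frac{t+H}{t+nH}\;n\avg{y}_{z,t}\le\Bigl(1+\frac1H\Bigr)\sum_{i=1}^{N_z}y_i .
\]
\end{lemma}

\begin{proof}
Consider a round with $n\ge1$. Since $1-\alpha_s=(s-1)/(s+H)$, and since $s/(s+H)$ increases in $s$,
\[
\frac{t+n+H}{t+H}\,\rho=\prod_{l=0}^{n-1}\frac{t+l}{t+l+H}\le\prod_{l=0}^{n-1}\frac{t+lH}{t+lH+H}=1-\frac{nH}{t+nH}.
\]
By Lemma~\ref{lem:weights}(a), $\avg{y}_{z,t+n}\le\rho\avg{y}_{z,t}+\alpha_{t+n}\sum_{i=t+1}^{t+n}y_i$. Multiply this by $t+n+H$ and put $\Psi_t=(t+H)\avg{y}_{z,t}$ to get
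\[
\Psi_{t+n}-\Psi_t+\frac{nH}{t+nH}\,\Psi_t\le(H+1)\sum_{i=t+1}^{t+n}y_i .
\]
Sum over the rounds, use $\Psi_0=0\le\Psi_{N_z}$, and divide by $H$.
\end{proof}

\begin{lemma}[Error propagation]\label{lem:prop}
For $j\in[J]$ and $h\in[H]$, let $u_h^j,g_h^j\ge0$ satisfy $u_h^j+g_h^j\le H$, and put $u_{H+1}^j=0$. For each $z$, let $f_z$ be a nonnegative nonincreasing function on the positive integers. Suppose that
\[
u_h^j+g_h^j\le\avg{u_{h+1}}_{z,t}+f_z(t)\qquad\text{whenever } z=z_h^j\text{ and }t=N^{k(j)}(z)\ge1 .
\]
Then for every $h\in[H]$,
\[
U_h:=\sum_{j=1}^J\Bigl(u_h^j+\sum_{h'=h}^Hg_{h'}^j\Bigr)\le8\,\Gamma+16\sum_z\sum_{t=1}^{N_z}f_z(t).
\]
\end{lemma}

\begin{proof}
Fix $z=(x,a,h)$ and consider the rounds that visit it, with $t$ and $n$ as in Lemma~\ref{lem:tele}. Call a round \emph{early} if $t\le(M-1)H^2$ and \emph{late} otherwise. An early round has $n\le M$ by \eqref{eq:trigger}. The early rounds therefore contain at most $(M-1)H^2+M$ visits to $z$, and each contributes at most $H$.

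In a late round $t\ge M$, and \eqref{eq:trigger} gives $n-1\le t/H^2$ and $n\le t$. The first inequality yields $(t+nH)/(t+H)\le1+1/H$. With $\lambda=(1+1/H)^2$, Lemma~\ref{lem:tele} then gives
\[
\sum_{\text{late rounds}}n\avg{u_{h+1}}_{z,t}\le\lambda\sum_{i=1}^{N_z}u_{h+1}^{j_i}.
\]
The second shows that each visit in the round has index $i\le2t$, so that $f_z(t)\le f_z(\lceil i/2\rceil)$. Altogether,
\[
\sum_{i=1}^{N_z}\bigl(u_h^{j_i}+g_h^{j_i}\bigr)\le\lambda\sum_{i=1}^{N_z}u_{h+1}^{j_i}+F_z,
\qquad F_z=\frac{\Gamma}{HSA}+2\sum_{t=1}^{N_z}f_z(t).
\]
Every episode visits exactly one triple at step $h$. Summing over $(x,a)$ thus gives $U_h\le\lambda U_{h+1}+\sum_{x,a}F_{(x,a,h)}$, with $U_{H+1}=0$. Since $\lambda^H\le e^2<8$, we conclude that $U_h\le8\sum_zF_z$.
\end{proof}

The last lemma collects textbook inequalities.

\begin{lemma}\label{lem:conc}
Let $\tau,R>0$.
\begin{itemize}
\item[(a)] Let $\Sigma$ be a sum of $\ell$ i.i.d.\ centered variables with variance $\sigma^2$ and values in an interval of length $R$. Each of the bounds $|\Sigma|\le R\sqrt{\ell\tau/2}$ and $|\Sigma|\le\sigma\sqrt{2\ell\tau}+R\tau$ fails with probability at most $2e^{-\tau}$.
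\item[(b)] Let $Z_j\in[0,R]$ be adapted to a filtration $(\mathcal F_j)$, and let $\mu_j=\Eb[Z_j\mid\mathcal F_{j-1}]$. Each of the following holds for all $m$ at once with probability at least $1-e^{-\tau}$:
\[
\sum_{j\le m}\mu_j\le2\sum_{j\le m}Z_j+2R\tau,\qquad\sum_{j\le m}Z_j\le2\sum_{j\le m}\mu_j+R\tau .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) states the inequalities of Hoeffding and Bernstein \citep[Chapter~2]{blm2013}. For (b), rescale so that $R=1$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp\sum_{j\le m}(\mu_j/2-Z_j)$ and $\exp\sum_{j\le m}(Z_j-2\mu_j)$ are nonnegative supermartingales starting at $1$. By Ville's maximal inequality \citep[Chapter~3]{ls2020}, such a process ever exceeds $e^\tau$ with probability at most $e^{-\tau}$.
\end{proof}

When we apply (b), $\mathcal F_{j-1}$ is generated by the first $j-1$ episodes and the initial state of episode $j$, and $Z_j=0$ once the algorithm has stopped.

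\section{Proof of Theorem~\ref{thm:H}}\label{app:H}

\subsection{Bounds on $Q^k-Q^\star$}\label{sec:common}

This subsection applies to both algorithms. For each $z=(x,a,h)$, independently draw in advance an i.i.d.\ sequence $x'_1,x'_2,\dots$ from $\Pb_z$, and let the $i$-th visit to $z$ move to $x_i'$. Every transition reads an unused entry selected by the past, so the law of the process is unchanged. This is the usual stack model \citep[Section~4.6]{ls2020}. The variables
\[
X_i=X_i(z)=V_{h+1}^\star(x_i')-\Pb_zV_{h+1}^\star
\]
are i.i.d.\ and centered, and they lie in an interval of length $H$. Let $\mathcal E_1$ be the event that
\[
\Bigl|\sum_{i=s}^tX_i(z)\Bigr|\le H\sqrt{(t-s+1)\iota}\qquad\text{for all $z$ and all }1\le s\le t\le T_0/H .
\]
There are at most $SAT_0^2$ choices of $(z,s,t)$. By Lemma~\ref{lem:conc}(a) and \eqref{eq:iota}, $\mathcal E_1$ fails with probability at most $2SAT_0^2e^{-2\iota}\le p/2$. On $\mathcal E_1$, Lemmas~\ref{lem:weights}(a) and~\ref{lem:abel} give
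\begin{equation}\label{eq:noise}
|\avg{X}_{z,t}|\le\sqrt{2H^3\iota/t}\qquad\text{whenever }k\le K\text{ and }t=N^k(z)\ge1 .
\end{equation}

Next define the estimation errors and the gaps
\[
\phi_h^j=\bigl(V_h^{k(j)}-V_h^\star\bigr)(x_h^j),\qquad\Delta_h^j=V_h^\star(x_h^j)-Q^\star(z_h^j)\in[0,H].
\]
Their sum is $V_h^{k(j)}(x_h^j)-Q^\star(z_h^j)$. Since the policy is greedy,
\begin{equation}\label{eq:greedy}
\phi_h^j+\Delta_h^j\le\min\bigl\{H,\ (Q^{k(j)}-Q^\star)(z_h^j)\bigr\}.
\end{equation}
The first update of a triple has $\rho=0$. Induction on \eqref{eq:update} therefore gives $Q^k(z)=r(z)+\avg{v}_{z,t}+\beta_t/2$ for $t=N^k(z)\ge1$. As $v_i=\phi_{h+1}^{j_i}+X_i+\Pb_zV_{h+1}^\star$, this reads
\begin{equation}\label{eq:error}
(Q^k-Q^\star)(z)=\avg{\phi_{h+1}}_{z,t}+\avg{X}_{z,t}+\beta_t/2 .
\end{equation}

\begin{lemma}[Optimism]\label{lem:opt}
Suppose that all errors $\phi_h^j$ before round $k$ are nonnegative, and that $|\avg{X}_{z,t}|\le\beta_t/2$ for every $z$ with $t=N^k(z)\ge1$. Then every episode $j$ of round $k$ has $\phi_h^j\ge0$ for all $h$, and
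\begin{equation}\label{eq:onestep}
\phi_h^j+\Delta_h^j\le\avg{\phi_{h+1}}_{z,t}+\beta_t\qquad\text{whenever }z=z_h^j\text{ and }t=N^k(z)\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
The average $\avg{\phi_{h+1}}_{z,t}$ involves only earlier rounds, so \eqref{eq:error} gives $Q^k(z)\ge Q^\star(z)$ when $N^k(z)\ge1$. Otherwise $Q^k(z)=H\ge Q^\star(z)$. Hence $V^k_h\ge V^\star_h$ for all $h$. Inequality \eqref{eq:onestep} follows from \eqref{eq:greedy} and \eqref{eq:error}.
\end{proof}

\subsection{Bounding the Regret}

Let $Z_j=\sum_h\Delta_h^j\in[0,H^2]$. Because $\Delta_h^j=V_h^\star(x_h^j)-r(z_h^j)-\Pb_{z_h^j}V_{h+1}^\star$, the conditional mean $\Eb[Z_j\mid\mathcal F_{j-1}]$ telescopes to the regret of episode $j$. By Lemma~\ref{lem:conc}(b), for either algorithm, the event $\mathcal E_2$ that
\begin{equation}\label{eq:gaps}
\Reg(T)\le2\sum_{j,h}\Delta_h^j+2H^2\iota\qquad\text{for all }K
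\end{equation}
fails with probability at most $e^{-\iota}\le p/4$.

\begin{proof}[Proof of Theorem~\ref{thm:H}]
Work on $\mathcal E_1\cap\mathcal E_2$ and fix $K$. By \eqref{eq:noise} and Lemma~\ref{lem:weights}(b), $|\avg{X}_{z,t}|\le b_t\le\beta_t/2\le2b_t$. By induction on $k$, Lemma~\ref{lem:opt} applies in every round. We may thus use Lemma~\ref{lem:prop} with $u=\phi$, $g=\Delta$ and $f_z(t)=4b_t$:
\[
\sum_{j,h}\Delta_h^j\le8\Gamma+128c\sqrt{H^3\iota}\sum_z\sqrt{N_z}\le8\Gamma+128c\sqrt{H^4\iota SAMT}.
\]
The last step is the Cauchy--Schwarz inequality over the $HSA$ triples. Since $\Reg(T)\le MT$ always holds, the term $2H^2\iota$ in \eqref{eq:gaps} can be replaced by
\[
\min\{2H^2\iota,MT\}\le\sqrt{2H^2\iota MT}\le c\sqrt{H^4\iota SAMT}.
\]
Substituting both bounds into \eqref{eq:gaps} proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:comm}}\label{app:comm}

\begin{proof}
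Assign each round to one triple whose threshold was reached in it. Suppose that $z$ is assigned $G>L$ rounds, and let $s_l$ be the sum of its thresholds in the first $l$ of them. Then $s_l\ge l$. Also $s_G\le T/H$, since an agent visits $z$ at most once per episode. When the $(l+1)$-th of these rounds begins, $z$ has been visited at least $s_l$ times. So for $L\le l<G$,
\[
s_{l+1}\ge s_l+\lfloor s_l/L\rfloor\ge\Bigl(1+\frac1{2L}\Bigr)s_l .
\]
It follows that $L(1+1/(2L))^{G-L}\le T/H$. Solving for $G$ and summing over the $HSA$ triples gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:B}}\label{app:B}

Let $\sigma_z^2$ be the variance of $X_1(z)$. We assume $c'\ge3$. Until $c'$ is fixed in Step 3, the constants in $\lesssim$ do not depend on it.

\subsection{Concentration}

Along an episode of any policy, let $Y_h=H-V_h^\star(x_h)\in[0,H]$. Then $\Eb[Y_{h+1}\mid z_h]=H-Q^\star(z_h)+r(z_h)\ge Y_h$, and therefore $\sigma_{z_h}^2\le\Eb[Y_{h+1}^2\mid z_h]-Y_h^2$. Telescoping gives
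\begin{equation}\label{eq:totvar}
\Eb\Bigl[\sum_{h=1}^H\sigma_{z_h^j}^2\Bigm|\mathcal F_{j-1}\Bigr]\le H^2 .
\end{equation}
We apply Lemma~\ref{lem:conc} with $\tau=4\iota$: part (a) to $X_i$ and to $X_i^2-\sigma_z^2$, and part (b) to $Z_j=\sum_h\sigma^2_{z_h^j}\le H^3$. This gives an event $\mathcal E_3$ on which, for all $z$, all $1\le s\le t\le T_0/H$ and all $K$,
\begin{gather}
\Bigl|\sum_{i=s}^tX_i\Bigr|\lesssim\sigma_z\sqrt{(t-s+1)\iota}+H\iota,\qquad
\Bigl|\frac1t\sum_{i=1}^tX_i^2-\sigma_z^2\Bigr|\lesssim H^2\sqrt{\iota/t},\label{eq:E3a}\\
\sum_zN_z\sigma_z^2\le2HMT+4H^3\iota .\label{eq:E3b}
\end{gather}
It fails with probability at most $(4SAT_0^2+1)e^{-4\iota}\le p/4$. From now on we work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, which has probability at least $1-p$, and we fix $K$. For $k\le K$ and $t=N^k(z)\ge1$, Lemmas~\ref{lem:weights}(a) and~\ref{lem:abel} give
\begin{equation}\label{eq:noiseB}
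|\avg{X}_{z,t}|\lesssim\sigma_z\sqrt{H\iota/t}+H^2\iota/t\le B_t(\sigma_z^2).
\end{equation}

\subsection{Bounds on $Q^k-Q^\star$}

\textbf{Step 1: clipped errors.} This step does not use optimism. For $z=z_h^j$ and $t=N^{k(j)}(z)\ge1$, combining \eqref{eq:bern}, \eqref{eq:noise}, \eqref{eq:greedy} and \eqref{eq:error} gives
\[
\phi_h^j\le\avg{\phi_{h+1}}_{z,t}+c'\sqrt{H^3\iota/t}.
\]
Subtract $c'(H+1-h)/H$ from both sides. Since the weights are nonnegative and sum to $1$, the hypotheses of Lemma~\ref{lem:prop} hold with
\[
u_h^j=\Bigl(\phi_h^j-c'\,\frac{H+1-h}{H}\Bigr)_+,\qquad g=0,\qquad
f_z(t)=c'\Bigl(\sqrt{H^3\iota/t}-\frac1H\Bigr)_+ .
\]
The function $f_z$ vanishes for $t\ge H^5\iota$, so $\sum_tf_z(t)\le2c'H^4\iota$. Using $\Gamma\le2MH^4SA$, we obtain for every $h\le H+1$
\begin{equation}\label{eq:clip}
\sum_{j=1}^J(\phi_h^j-c')_+\le8\Gamma+32c'H^5SA\iota\lesssim c'\iota\Lambda^2/H^2 .
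\end{equation}

\textbf{Step 2: the variance estimator.} Put $\eta_t=H+\iota\Lambda^2/(Ht)$. For $w\ge0$, the quantity $B_t(w)$ lies within a factor $\sqrt2$ of $\sqrt{H\iota(w+\eta_t)/t}$. Let $k\le K$ and $t=N^k(z)\ge1$, and suppose that all errors before round $k$ are nonnegative. For $\phi\in[0,H]$ we have $\phi^2\le Hc'+H(\phi-c')_+$, so \eqref{eq:clip} gives
\[
\frac1t\sum_{i=1}^t\bigl(\phi_{h+1}^{j_i}\bigr)^2\lesssim c'\eta_t .
\]
Let $\hat\sigma^2$ be the empirical variance of $X_1,\dots,X_t$. By \eqref{eq:E3a} and $\mathcal E_1$,
\[
|\hat\sigma^2-\sigma_z^2|\lesssim H^2\sqrt{\iota/t}+H^2\iota/t\lesssim H+H^3\iota/t\le\eta_t .
\]
Up to an additive constant, $v_i$ equals $X_i+\phi_{h+1}^{j_i}$. The triangle inequality for empirical standard deviations thus gives $|\sqrt{W_t(z)}-\hat\sigma|\lesssim\sqrt{c'\eta_t}$. Hence each of $W_t(z)+\eta_t$ and $\sigma_z^2+\eta_t$ is at most $O(c')$ times the other, and so
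\begin{equation}\label{eq:compare}
B_t(\sigma_z^2)\lesssim\sqrt{c'}\,B_t(W_t(z)),\qquad B_t(W_t(z))\lesssim\sqrt{c'}\,B_t(\sigma_z^2).
\end{equation}

\textbf{Step 3: optimism.} Under the assumption of Step 2, \eqref{eq:noiseB} and \eqref{eq:compare} give $|\avg{X}_{z,t}|\le C\sqrt{c'}\,B_t(W_t(z))$ for an absolute constant $C$. Fix $c'=\max\{3,4C^2\}$. This bound and \eqref{eq:noise} then show that $|\avg{X}_{z,t}|\le\beta_t/2$. By Lemma~\ref{lem:opt}, the errors of round $k$ are nonnegative as well. By induction on $k$, all errors are nonnegative, and \eqref{eq:onestep} and \eqref{eq:compare} hold in every round. In particular, the bonus in \eqref{eq:onestep} satisfies $\beta_t\le C'B_t(\sigma_z^2)$ for an absolute constant $C'$.

\subsection{Bounding the Regret}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Apply Lemma~\ref{lem:prop} with $u=\phi$, $g=\Delta$ and $f_z(t)=C'B_t(\sigma_z^2)$. By \eqref{eq:trigger} and \eqref{eq:iota}, $N_z\le2T_0+M\le e^\iota$, so $\sum_{t\le N_z}1/t\le2\iota$. Using \eqref{eq:gaps}, then the Cauchy--Schwarz inequality and \eqref{eq:E3b}, we get
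\begin{align*}
\Reg(T)&\lesssim H^2\iota+\Gamma+HSA\iota^2\Lambda+\sum_z\sqrt{H\iota N_z(\sigma_z^2+H)}\\
&\lesssim\Gamma+HSA\iota^2\Lambda+\sqrt{H^2SA\iota\,(HMT+H^3\iota)}\\
&\lesssim\Gamma+HSA\iota^2\Lambda+\sqrt{H^3\iota SAMT}.
\end{align*}
Since $HSA\Lambda=\sqrt{H^9S^3A^3}+\sqrt{MH^8S^3A^3}$, this is the stated bound.
\end{proof}

\end{document}
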